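# A critical coupling for network inference via pairwise edge measures in linear Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise edge measure (PEM) scores a possible edge from the time series of its two endpoints. Schwarze, Ichinaga, and Brunton improved such scores by cancelling individual process motifs, and they described a hypothetical ideal PEM that makes no errors. We ask how strongly a network can be coupled before no ideal PEM exists. We consider their order-1 Gaussian model, which interpolates between the Ornstein–Uhlenbeck process (OUP) and a vector-autoregressive (VAR) model, on unweighted directed networks normalized by a bound on the in-degree. We prove that a PEM that is ideal for all such networks, and that tolerates some fixed small error in the noise covariance, exists if and only if the coupling strength $\epsilon$ is below an explicit critical value. This value rises from $2/3$ for the OUP to $1/\sqrt2$ for the VAR model. Below it, a combination of three lagged covariances suffices. At and above it, an edge and a non-edge can generate identically distributed pairs of time series, so nonlinear measures fail as well. For the OUP with exactly independent and identically distributed noise, an ideal PEM exists if and only if $\epsilon\le2/3$ or $\epsilon$ is irrational. In that model, at rational $\epsilon>2/3$, the normalized worst-case number of errors of the best PEM is of order $(\epsilon-2/3)^2$.

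## I. Introduction

A common way to infer a network from time series is to examine two nodes at a time. One computes a score for each pair and keeps the pairs with the largest scores. The procedure is cheap, and it remains available when most of a system is unobserved. Lagged correlation, bivariate Granger causality [1], bivariate transfer entropy [2], and convergent crossmapping [3] are scores of this type, and many others are in use [4].

Schwarze, Ichinaga, and Brunton [5] compared such pairwise edge measures (PEMs) through process motifs [6], which are the pairs of walks that carry covariance through a network. They constructed one PEM that cancels the shortest confounder motif and another that cancels reverse causation. Their benchmark was an *ideal* PEM, which responds to edges and to nothing else, and they knew of no practical example. Their approach raises a question about all PEMs at once. Can better corrections always remove the remaining errors, or is there a coupling strength beyond which two time series no longer contain the answer?

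The closest earlier results concern particular scores. Lünsmann, Kirst, and Timme [7] proved that thresholding equal-time correlations recovers the undirected version of any diffusively coupled linear network at sufficiently weak coupling. Bento and Montanari [8] showed that several algorithms for learning Ising models fail at strong coupling. Malizia, Battiston, and Kirkley [9] derived reconstruction windows for pairwise mutual information. These results leave open whether another pairwise score succeeds where the chosen one fails. This can happen: for symmetric vector-autoregressive (VAR) models with isotropic noise, the lag-1 covariance minus the lag-3 covariance is proportional to the coupling matrix at every stable coupling strength [10]. Machado *et al.* [11] deduced that lagged covariances linearly separate edges from non-edges in undirected networks.

It is also known that different linear systems with hidden variables can generate the same observed process [12, 13], and that further assumptions can restore identifiability [14, 15]. These works allow adjustable real coefficients. They do not locate the onset of ambiguity when all nodes are alike and all edges have the same known weight.

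We determine this onset for unweighted directed networks of bounded in-degree. For PEMs that tolerate a small error in the noise covariance, we obtain the exact critical coupling at every sampling ratio. The classical device of prewhitening [16] attains it, and no function of two time series does better. We also study exactly independent noise. In that case we obtain a complete answer and a critical exponent for the Ornstein–Uhlenbeck process (OUP), the onset of failure for the VAR model, and only partial results between the two.

Section II defines the problem and states the main theorem. Section III derives a PEM that is ideal below the critical coupling, and Section IV constructs networks that defeat every PEM above it. Section V treats independent noise, and Section VI discusses limitations. The longer derivations are in the appendices.

## II. Ideal pairwise edge measures

In this section, we specify the dynamics (Subsection A), define ideal PEMs (Subsection B), and state the main result (Subsection C).

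### A. Networks and dynamics

A network is a finite $0$–$1$ matrix $B$ with zero diagonal, where $B_{ij}=1$ indicates an edge $j\to i$. We then call $j$ a parent of $i$. Let $\mathcal G_d$ be the set of networks, of any size $n$, whose in-degrees are at most $d$. For $B\in\mathcal G_d$, we set $A=B/d$.

Let $\epsilon\in(0,1)$ be the coupling strength, and let $z=\Delta t/\tau$ be the sampling period divided by the characteristic time. We write

$$a=1-z,\qquad b=z\epsilon,\qquad r=a+b .$$

For $0<z\le1$, the order-1 stochastic delay-difference (SDD) model of Ref. [5] is

$$x_t=Kx_{t-1}+\xi_t,\qquad K=aI+bA, \tag{1}$$

where the $\xi_t$ are independent centered Gaussian vectors with covariance $\Sigma$. The case $z=1$ is the VAR(1) model. We let $z=0$ denote the OUP

$$\mathrm dx_t=(\epsilon A-I)x_t\,\mathrm dt+\mathrm d\xi_t, \tag{2}$$

observed in continuous time, where $\xi$ is a Wiener process with covariance $\Sigma$ per unit time. All processes are stationary.

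Each edge has weight $w=\epsilon/d$, so $\epsilon$ bounds the total weight entering a node. Reference [5] divides $B$ by its spectral radius instead, which is the same when all in-degrees equal $d$. Proposition 8(c) explains why we control the degrees.

We say that the noise is *within tolerance* $\eta\in[0,1)$ if

$$\max_u\sum_v|\Sigma_{uv}-I_{uv}|\le\eta .$$

At $\eta=0$, the nodes receive independent noise of equal strength, as in Ref. [5].

### B. What it means for a PEM to be ideal

The *pair law* of $(i,j)$ is the joint distribution of the entire time series $x_i$ and $x_j$. A *PEM* is any real function of the pair law. It may also depend on $z$, $\epsilon$, and $d$. We require neither linearity nor continuity. If two pairs have the same pair law, then every statistic computed from their time series has the same distribution, for recordings of any length.

A PEM is *ideal at tolerance* $\eta$ if it scores every edge strictly above every non-edge, for every $d$, every $B\in\mathcal G_d$, and every $\Sigma$ within tolerance $\eta$. It is *robustly ideal* if it is ideal at some tolerance $\eta>0$, however small.

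This definition asks only for a correct ranking. Every ideal PEM that we construct also has a threshold that does not depend on $B$, so thresholding it gives the $0$–$1$ score that Ref. [5] calls ideal.

### C. The critical coupling

Define

$$\Lambda(\epsilon)=\frac{\epsilon}{1-\epsilon}\,\frac{r}{1+r}. \tag{3}$$

This equals $br/(1-r^2)$ for $z>0$ and $\epsilon/[2(1-\epsilon)]$ for $z=0$. It increases strictly with $\epsilon$. For $z>0$, the equation $\Lambda=1$ reads $(a+b)(a+2b)=1$. For all $z\in[0,1]$, its solution is

$$\epsilon_c(z)=\frac{2(1+a)}{3a+\sqrt{8+a^2}}, \tag{4}$$

which increases from $\epsilon_c(0)=2/3$ to $\epsilon_c(1)=1/\sqrt2$.

**Theorem 1.** *Let $z\in[0,1]$ and $\epsilon\in(0,1)$. A robustly ideal PEM exists if and only if $\epsilon<\epsilon_c(z)$. More precisely:*

*(a) If $\epsilon<\epsilon_c(z)$, the prewhitened lagged covariance of Eqs. (7) and (8) is robustly ideal.*

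*(b) If $\epsilon\ge\epsilon_c(z)$, then for every sufficiently large $d$ there are a network in $\mathcal G_d$ with at most $2d$ nodes and a noise covariance within tolerance $O(1/d)$ for which an edge and a non-edge have the same pair law.*

## III. From process motifs to an ideal pairwise edge measure

In this section, we prove Theorem 1(a). We bound the motif counts in Subsection A, choose a PEM in Subsection B, and compare it with a PEM of Ref. [5] in Subsection C.

### A. Motif densities

The process motif $(p,q)$ consists of a walk of length $p$ to node $i$ and a walk of length $q$ to node $j$ from a common starting node. In our ordering, $(1,0)$ is the edge $j\to i$. We define the density of the motif as

$$M_{pq}=M_{pq}(i,j)=d\,[A^p(A^\top)^q]_{ij}.$$

Thus $M_{10}=B_{ij}$ and $M_{01}=B_{ji}$. The rows of every power of $A$ sum to at most $1$. For $p\ge1$, the entries of $A^p=A^{p-1}A$ are therefore at most $1/d$. It follows that

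$$0\le M_{pq}\le1\qquad(p+q\ge1), \tag{5}$$

also when $i=j$. Let $M^\Sigma_{pq}=d\,[A^p\Sigma(A^\top)^q]_{ij}$. The same two bounds give $|M^\Sigma_{pq}-M_{pq}|\le\eta$ for $p\ge1$.

The steady-state covariance $S$ is $\sum_{k\ge0}K^k\Sigma(K^\top)^k$ for the SDD model and $\int_0^\infty e^{-2t}e^{t\epsilon A}\Sigma e^{t\epsilon A^\top}\mathrm dt$ for the OUP. Expanding either expression gives

$$S=\sum_{p,q\ge0}s_{pq}A^p\Sigma(A^\top)^q,\qquad s_{pq}\ge0. \tag{6}$$

References [5, 6] compute the individual contributions $s_{pq}$. We mainly need their sum, which one finds by replacing $A$ and $\Sigma$ by $1$. It is $1/(1-r^2)$ for the SDD model and $1/[2(1-\epsilon)]$ for the OUP.

### B. Prewhitened lagged covariance

For $z>0$, remove each node's memory of its own state by setting $y_t=x_t-ax_{t-1}$. With $S^{(k)}=\langle x_{t+k}x_t^\top\rangle$, define the *prewhitened lagged covariance*

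$$F=\frac db\,\langle y_{t+1}y_t^\top\rangle=\frac db\left[(1+a^2)S^{(1)}-aS^{(0)}-aS^{(2)}\right]. \tag{7}$$

For the OUP, let $C(t)=\langle x_{s+t}x_s^\top\rangle$ and define

$$F=\frac d\epsilon\left[C(0)-C''(0^+)\right]. \tag{8}$$

In both cases, $F_{ij}$ depends only on the pair law.

**Proposition 2.** *There are coefficients $c_{pq}\ge0$ with sum $\Lambda$ such that*

$$F_{ij}=M^\Sigma_{10}+\sum_{p,q\ge1}c_{pq}M^\Sigma_{pq}. \tag{9}$$

*Consequently, for noise within tolerance $\eta$,*

$$-\eta(1+\Lambda)\le F_{ij}-B_{ij}\le\Lambda+\eta(1+\Lambda). \tag{10}$$

*Proof.* For $z>0$ and $k\ge0$, we have $S^{(k)}=K^kS$. The bracket in Eq. (7) is thus $(K-aI)(I-aK)S$. The Lyapunov equation $S=KSK^\top+\Sigma$ gives $(I-aK)S=\Sigma+bKSA^\top$. Hence

$$F=d\,(A\Sigma+bAKSA^\top).$$

For the OUP, $C(t)=e^{t(\epsilon A-I)}S$ for $t\ge0$, so the bracket in Eq. (8) is $\epsilon A(2I-\epsilon A)S$. The Lyapunov equation gives $(2I-\epsilon A)S=\Sigma+\epsilon SA^\top$. Hence

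$$F=d\,(A\Sigma+\epsilon ASA^\top).$$

Substituting Eq. (6) yields Eq. (9), with coefficient sums $br/(1-r^2)$ and $\epsilon/[2(1-\epsilon)]$, respectively. Equation (10) follows from the bounds in Subsection A. ∎

The measure $F$ cancels every indirect-path motif $(p,0)$ with $p\ge2$ and every reverse-causation motif $(0,q)$. The confounder motifs remain, and their total contribution is $\Lambda$ times that of an edge.

If $\epsilon<\epsilon_c$, the margin

$$\gamma=\tfrac12(1-\Lambda)-\eta(1+\Lambda)$$

is positive for small $\eta>0$. The threshold $(1+\Lambda)/2$ then separates edges from non-edges. This proves Theorem 1(a).

The margin also gives a guarantee for finite recordings, which we derive in Appendix A.

**Corollary 3.** *Let $z>0$, $\gamma>0$, and $\alpha\in(0,1)$. Replace the expectation in Eq. (7) by an average over $N$ consecutive times, and threshold at $(1+\Lambda)/2$. If*

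$$N\ge\left(\frac{192\,d}{b\gamma}\right)^2\ln\frac{4n^2}{\alpha},$$

*then this procedure recovers any given $n$-node network in $\mathcal G_d$ exactly with probability at least $1-\alpha$.*

### C. Comparison with the correction for reverse causation

Reference [5] corrects for reverse causation with a measure called LCRC, whose covariance form is $S^{(1)}-aS^{(0)}$. This amounts to prewhitening only the target series. We derive its critical coupling in Appendix B.

**Proposition 4.** *Let $z\in(0,1]$ and $\eta=0$. The covariance form of LCRC is ideal below, and is not ideal above, the coupling strength*

$$\epsilon_{\rm LCRC}(z)=\frac{1+a}{2a+\sqrt{2+2a^2}}.$$

| Sampling ratio | $\epsilon_{\rm LCRC}$ | $\epsilon_c$ |
|---|---|---|
| $z\to0$ | 0.500 | 0.667 |
| $z=1/2$ | 0.581 | 0.686 |
| $z=1$ | 0.707 | 0.707 |

One additional lag thus extends the range of exact inference for autocorrelated data. The next section shows that further lags and nonlinear operations cannot extend it robustly.

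## IV. Networks that defeat every pairwise edge measure

In this section, we prove Theorem 1(b). We must match both autocovariances and the cross-covariance of two pairs at all lags. We do so with a network whose dynamics on a subset of nodes has more symmetry than its wiring.

### A. Two-sided networks

Fix integers $m\ge2$, $h\ge0$, and $D\ge h+m+1$. A *two-sided network* with parameters $(D,h,m)$ has two sides of $D$ nodes each. On each side, $m$ nodes are *ports*. Every node sends an edge

- to each of the $m$ ports of the other side, and
- to exactly $h$ non-ports of its own side, other than itself, chosen arbitrarily.

The largest in-degree is $D$. All out-degrees equal $h+m$, which is therefore the spectral radius. Ports on opposite sides are joined in both directions, and ports on the same side are not joined.

Give the edges any weight $w>0$ with $w(h+m)<1$, so that the dynamics is stable. For the OUP, set

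$$L=\frac2w-2(h-m),\qquad\rho=0. \tag{11}$$

For $z>0$, let $\beta=zw$ and $\lambda=a+(h-m)\beta$. Assume that $\lambda>0$, and set

$$L=\frac{1-\lambda^2}{\beta\lambda},\qquad\rho=\frac\beta\lambda. \tag{12}$$

Let $\chi\in\{\pm1\}^{2m}$ record the side of each port.

**Proposition 5.** *Suppose that $L>m$, and let*

$$\nu=\frac1{1+m\rho},\qquad\varsigma=\nu\,\frac{L-m}{D-m}.$$

*Let $\Sigma$ be block diagonal, equal to $I-\frac12\nu\rho\,\chi\chi^\top$ on the ports and to $\varsigma I$ on the other nodes. Then $\Sigma$ is positive definite, and the joint law of the $2m$ port time series is invariant under all permutations of the ports. The largest absolute row sum of $\Sigma-I$ is $\max\{1-\nu,|\varsigma-1|\}$.*

We prove this in Appendix C. The mechanism is as follows. Ports on the same side are correlated because they share their parents. Ports on opposite sides are correlated because each drives the other, both directly and through the other's parents. The difference between the two cross-spectra involves only one network mode, and it vanishes at all frequencies when these effects balance.

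### B. Proof of Theorem 1(b)

Let $\epsilon\ge\epsilon_c$ and $w=\epsilon/d$. Choose

$$m=2,\qquad D=\lfloor d\epsilon_c/\epsilon\rfloor,\qquad h=D-3.$$

For large $d$, the two-sided network belongs to $\mathcal G_d$, and $wD=\epsilon_c+O(1/d)$.

For the OUP, Eq. (11) gives $L/D=2/\epsilon_c-2+O(1/d)=1+O(1/d)$. For $z>0$, we have $\lambda=a+z\epsilon_c+O(1/d)$. Equation (12) then gives

$$\frac LD=\frac1{\Lambda(\epsilon_c)}+O(1/d)=1+O(1/d),\qquad\rho=O(1/d).$$

In both cases, $\nu$ and $\varsigma$ are $1+O(1/d)$. By Proposition 5, two ports on opposite sides and two ports on the same side have the same pair law, with noise within tolerance $O(1/d)$. The first pair is an edge and the second is not. Since $d$ can be arbitrarily large, no PEM is ideal at any fixed $\eta>0$. ∎

One may add a separate complete network on $d+1$ nodes. Then $d$ is both the largest in-degree and the spectral radius, so the counterexample also holds with the normalization of Ref. [5].

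### C. An example with twenty nodes

Take $(D,h,m)=(10,7,2)$ and the OUP with $w=0.1$. The spectral radius is $9$, so the coupling strength in the normalization of Ref. [5] is $0.9$, its default value. Equation (11) gives $L=10=D$, and hence $\Sigma=I$. The four ports are wired as a bidirectional 4-cycle, but their four time series are exchangeable. Even a joint analysis of all four cannot tell which of the three possible 4-cycles is present.

## V. Inference with independent noise

In this section, $\Sigma=I$, and "ideal" means ideal at tolerance $0$. We classify the couplings that admit an ideal PEM for the OUP in Subsection A and count the unavoidable errors in Subsection B. We turn to discrete time in Subsection C.

### A. The Ornstein–Uhlenbeck process

**Theorem 6.** *For the OUP with $\Sigma=I$ and $\epsilon\in(0,1)$, an ideal PEM exists if and only if $\epsilon\le2/3$ or $\epsilon$ is irrational.*

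*Proof.* Let $\kappa=2/\epsilon$ and $T_{pq}=\epsilon d\,[A^pS(A^\top)^q]_{ij}$. The Lyapunov equation $2S=\epsilon(AS+SA^\top)+I$ gives

$$\kappa T_{pq}=T_{p+1,q}+T_{p,q+1}+M_{pq}. \tag{13}$$

Because $(\epsilon A)^pS=[(1+\partial_t)^pC](0^+)$, the pair law determines all $T_{p0}$ and $T_{0q}$. It therefore determines

$$\begin{aligned}X_p&:=\kappa T_{p0}-T_{p+1,0}=M_{p0}+T_{p1},\\ Y_q&:=\kappa T_{0q}-T_{0,q+1}=M_{0q}+T_{1q}.\end{aligned} \tag{14}$$

Using Eq. (13) at $p=q=1$, we obtain a PEM to which only four motifs contribute:

$$H:=\kappa X_1-X_2-Y_2=\kappa B_{ij}+M_{11}-M_{20}-M_{02}. \tag{15}$$

A non-edge has $H\le1$. An edge has $M_{20}\le1-1/d$, because $j$ is a parent of $i$ and has no self-loop. If $\epsilon\le2/3$, then $\kappa\ge3$, so every edge has $H>1$.

The number $d(M_{11}-M_{20}-M_{02})$ is an integer. If $\epsilon$ is irrational, the edge is therefore present exactly when $dH$ is not an integer.

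Finally, let $\epsilon>2/3$ be rational, and put $\delta=3-\kappa\in(0,1)$. Choose a large $d$ such that $d$ and $\kappa d$ are even integers, and set

$$D=d,\qquad m=\left\lfloor\frac{\delta d-2}4\right\rfloor,\qquad h=m+\frac{(\kappa-1)d}2. \tag{16}$$

Then $m\ge2$ and $h+m+1\le\delta d/2+(2-\delta)d/2=D$. Equation (11) gives $L=\kappa d-(\kappa-1)d=D$. Proposition 5 thus applies with $\Sigma=I$, and no PEM is ideal. ∎

Equation (15) explains the value $2/3$. An edge shifts $H$ by $2/\epsilon$, and the three competing motifs together range over an interval of length $3$.

The irrational case relies on exact knowledge of $\epsilon$. No PEM is ideal throughout any interval of couplings above $2/3$.

Equation (14) also gives

$$X_1-Y_1=B_{ij}-B_{ji}. \tag{17}$$

Unreciprocated edges are therefore identifiable at every coupling strength. The only ambiguity in the OUP is between a reciprocated pair and an unconnected pair.

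### B. Accuracy above the critical coupling

A *pairwise classifier* is a PEM with values in $\{0,1\}$. Let $\operatorname{err}(f,B)$ count the ordered pairs $i\ne j$ on which the classifier $f$ differs from $B_{ij}$. Since a network in $\mathcal G_d$ has at most $nd$ edges, we define

$$\mathcal E(\epsilon)=\sup_d\ \inf_f\ \sup_{B\in\mathcal G_d}\frac{\operatorname{err}(f,B)}{nd}.$$

**Theorem 7.** *Consider the OUP with $\Sigma=I$. Let $\epsilon\in(2/3,1)$ be rational, and let $\delta=3-2/\epsilon$. Then*

$$\frac{\delta^2}{16}\le\mathcal E(\epsilon)\le\min\left\{1,\frac{800\,\delta^2}{(1-\delta)^2}\right\}.$$

*In particular, $\mathcal E(\epsilon)$ lies between two positive constant multiples of $(\epsilon-2/3)^2$.*

We prove this in Appendix D. Above the critical coupling, the unavoidable errors can be a positive fraction of the number of edges. The exponent is $2$ because only a fraction $O(\delta)$ of the nodes can have ambiguous edges, and each such node has only $O(\delta d)$ of them.

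### C. Discrete-time models

For discrete time with independent noise, we prove the following in Appendix E.

**Proposition 8.** *Let $\Sigma=I$.*

*(a) For the VAR(1) model, an ideal PEM exists for all $\epsilon<1/\sqrt2$. For a dense set of $\epsilon\in(1/\sqrt2,1)$, none exists.*

*(b) For $0<z<1$, a combination of four lagged covariances is ideal whenever $b^2+r^2<1$.*

*(c) Suppose that one normalizes by the spectral radius and places no bound on the degrees. For all rational $z\in(0,1]$ and rational $\epsilon\in(0,1)$, some unweighted network has an edge and a non-edge with the same pair law.*

Thus, at $z=0$ and $z=1$, failure sets in at $\epsilon_c$ even when the noise is exactly independent. For $0<z<1$, the tolerance in Theorem 1 matters. At $z=1/2$, for example, part (b) gives an ideal PEM for $\epsilon<0.82$, whereas $\epsilon_c\approx0.686$. By Theorem 1, this gain does not survive any fixed uncertainty about the noise covariance.

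Part (c) shows that a small spectral radius alone does not guarantee an ideal PEM.

## VI. Discussion

Cancelling process motifs improves a PEM up to a definite limit. Among PEMs that tolerate a small error in the noise covariance, a formula with three lags is ideal whenever any PEM is. Bivariate Granger causality, transfer entropy, convergent crossmapping, and trained pairwise classifiers cannot have a larger range of guaranteed recovery. The obstruction comes from using only two series. With all nodes observed, $K=S^{(1)}(S^{(0)})^{-1}$ identifies the SDD model at every stable coupling strength.

Our results concern the worst case over networks and over $d$. For a fixed small degree, or for typical networks from a random ensemble, a PEM may succeed beyond $\epsilon_c$. There is thus no conflict with the high mean accuracies reported in Ref. [5]. Our counterexamples also use Gaussian noise. With other noise distributions, they constrain only measures that are based on second-order statistics.

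We have not determined the onset of failure for exactly independent noise when $0<z<1$. Proposition 8(b) shows only that no failure occurs until some point beyond $\epsilon_c$. The sharp constant in Theorem 7 and the critical coupling for models with transmission delays also remain open.

## Appendix A: Spectral densities and finite recordings

We normalize spectral densities so that unit white noise has density $1$. The response of a single edge is

$$g=\frac{\beta}{e^{\mathrm i\omega}-a}\quad(z>0),\qquad g=\frac{w}{1+\mathrm i\omega}\quad(z=0),$$

where $\beta=zw$. The spectral density of $x$ is

$$\Psi=(I-gB)^{-1}\Sigma\,(I-\bar gB^\top)^{-1} \tag{A1}$$

multiplied by the scalar $|e^{\mathrm i\omega}-a|^{-2}$ or $(1+\omega^2)^{-1}$, respectively. Since $x$ is centered and Gaussian, a principal block of $\Psi$ determines the joint law of the corresponding nodes. For $z>0$, the spectral density of $y$ is $\Psi$ itself.

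*Proof of Corollary 3.* We have $|g|d\le\epsilon$, so each row of $(I-gB)^{-1}$ has $\ell^1$ norm at most $1/(1-\epsilon)$. Since $\gamma>0$ implies $\epsilon<1/\sqrt2$, we obtain $\Psi_{ii}\le(1+\eta)/(1-\epsilon)^2<24$.

The stationary Gaussian series $U^\pm_t=y_{i,t+1}\pm y_{j,t}$ therefore have spectral densities below $96$. Each average $Q^\pm=N^{-1}\sum_{t=1}^N(U^\pm_t)^2$ is thus a sum of $N$ independent squared standard Gaussians with weights $\mu_k\in[0,96/N]$. For such a sum $Q$, Lemma 1 of Ref. [17] gives

$$\Pr\left(|Q-\langle Q\rangle|\ge2\|\mu\|_2\sqrt s+2\|\mu\|_\infty s\right)\le2e^{-s}\qquad(s>0).$$

For $s\le N$, the deviation in this bound is at most $384\sqrt{s/N}$.

The sample covariance is $(Q^+-Q^-)/4$. With probability at least $1-4e^{-s}$, the error in $F_{ij}$ is therefore less than $(192d/b)\sqrt{s/N}$. Take $s=\ln(4n^2/\alpha)$ and sum over all pairs. With probability at least $1-\alpha$, all errors are less than $\gamma$. ∎

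## Appendix B: Critical coupling of LCRC

We have $S^{(1)}-aS^{(0)}=bAS$. After multiplication by $d/b$, the score is $\sum_{p,q\ge0}s_{pq}M_{p+1,q}$. The edge contributes $s_{00}=1/(1-a^2)$, and the other coefficients sum to

$$s'=\frac1{1-r^2}-s_{00}.$$

By Eq. (5), the score is ideal if $s'<s_{00}$.

For the converse, take the disjoint union of a single edge and a complete network on $d+1$ nodes from which one edge $j\to i$ has been deleted. The single edge has score $s_{00}$. For the deleted edge and $p+q\ge2$, every choice of $p+q-1$ distinct intermediate nodes outside $\{i,j\}$ gives an occurrence of the motif $(p,q)$. Hence $M_{pq}\to1$ as $d\to\infty$. By dominated convergence, the score of this non-edge tends to $s'$. The score is therefore not ideal if $s'>s_{00}$.

The quantity $s'$ increases with $\epsilon$. The equation $s'=s_{00}$ is $2r^2=1+a^2$, whose solution is $\epsilon_{\rm LCRC}$. This proves Proposition 4. ∎

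## Appendix C: Spectral density of the ports

Let $\mathbf 1\in\mathbb R^{2D}$ be the vector of ones, and let $v\in\{\pm1\}^{2D}$ record the side of each node. Let $E$ be the $2D\times2m$ matrix that selects the ports. Write $\iota=E^\top\mathbf 1$, and note that $\chi=E^\top v$. The definition of a two-sided network gives

$$\mathbf 1^\top B=(h+m)\mathbf 1^\top,\qquad v^\top B=(h-m)v^\top,\qquad E^\top B=\tfrac12(\iota\mathbf 1^\top-\chi v^\top).$$

The last identity says that the parents of a port are all the nodes of the other side. With $u_\pm=g/[1-(h\pm m)g]$, it follows that

$$E^\top(I-gB)^{-1}=E^\top+\tfrac12u_+\iota\mathbf 1^\top-\tfrac12u_-\chi v^\top. \tag{C1}$$

Since $1-m\nu\rho=\nu$, the port block of $\Sigma$ has eigenvalue $\nu$ on $\chi$ and eigenvalue $1$ on its orthogonal complement. Thus $\Sigma$ is positive definite. The absolute row sums of $\Sigma-I$ are $m\nu\rho=1-\nu$ at ports and $|\varsigma-1|$ elsewhere. Moreover,

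$$E^\top\Sigma\mathbf 1=\iota,\qquad E^\top\Sigma v=\nu\chi,\qquad\mathbf 1^\top\Sigma v=0,$$

$$v^\top\Sigma v=2m\nu+2(D-m)\varsigma=2\nu L.$$

Substituting these identities and Eq. (C1) into Eq. (A1) yields

$$E^\top\Psi E=I+\psi(\omega)\,\iota\iota^\top+\frac\nu2\left[L|u_-|^2-(u_-+\bar u_-)-\rho\right]\chi\chi^\top, \tag{C2}$$

where $\psi=\operatorname{Re}u_++\frac14|u_+|^2\,\mathbf 1^\top\Sigma\mathbf 1$.

We claim that the bracket vanishes for all $\omega$. For the OUP, $1/u_-=(1+\mathrm i\omega)/w-(h-m)$. Hence $1/u_-+1/\bar u_-=L$, which proves the claim.

For $z>0$, we have $u_-=\beta/(e^{\mathrm i\omega}-\lambda)$, so $|\beta+\lambda u_-|^2=|u_-|^2$. Expanding gives

$$\beta^2+\beta\lambda(u_-+\bar u_-)=(1-\lambda^2)|u_-|^2. \tag{C3}$$

Division by $\beta\lambda$ again proves the claim.

Thus $E^\top\Psi E=I+\psi\,\iota\iota^\top$, which is invariant under all permutations of the ports. This proves Proposition 5. ∎

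## Appendix D: The number of unavoidable errors

**Lower bound.** Use the networks in Eq. (16), which have $n=2d$ nodes. Among the ordered pairs of distinct ports, $2m^2$ are edges and $2m(m-1)$ are non-edges. All have the same pair law, so every classifier makes at least $2m(m-1)$ errors. Dividing by $2d^2$ and letting $d\to\infty$ gives $\mathcal E\ge\delta^2/16$.

**A classifier.** Reporting no edges gives $\mathcal E\le1$. For the other upper bound, note that $\kappa=3-\delta$ and $\Lambda=1/(\kappa-2)=1/(1-\delta)$. Equations (5) and (6) give $0\le T_{pq}\le\Lambda$ for $p+q\ge1$. By Eq. (13),

$$T_{21}+M_{11}\le3T_{11},\qquad T_{31}+M_{21}\le3T_{21}\le9T_{11}.$$

Since $\kappa\Lambda=2\Lambda+1$, the nonnegative quantities $\Lambda-T_{pq}$ and $1-M_{pq}$ also satisfy Eq. (13), and hence the same two inequalities. Adding the two inequalities in each case gives

$$M_{11}+M_{21}\le12T_{11}-T_{21}-T_{31}\le10\Lambda. \tag{D1}$$

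By Eq. (14), the pair law determines

$$Z_{ij}:=12X_1-X_2-X_3=12B_{ij}-M_{20}-M_{30}+(12T_{11}-T_{21}-T_{31}).$$

For all nodes $i$ and $j$, including $i=j$, define the nonnegative numbers

$$\phi(i,j)=1-M_{20}+M_{11},\qquad\phi'(i,j)=1-M_{30}+M_{21}.$$

By Eq. (D1), a non-edge has $Z_{ij}\le10\Lambda$, and an edge has $Z_{ij}\ge10+\phi+\phi'$.

We classify as follows. If $B_{ij}\ne B_{ji}$, then Eq. (17) reveals this and determines both entries. Otherwise, report both edges if $\max\{Z_{ij},Z_{ji}\}>10\Lambda$, and report neither if not.

This classifier reports no false edges. Its missed edges come in reciprocal pairs, and every missed edge satisfies

$$\phi+\phi'\le\Theta:=10(\Lambda-1)=\frac{10\delta}{1-\delta}. \tag{D2}$$

**Few missed edges enter each node.** We claim that, for any node $i$ and any $t>0$, at most $td$ parents $j$ of $i$ have $\phi(i,j)\le t$.

Let $\Pi_i$ be the set of parents of $i$, and let $U\subseteq\Pi_i$ be the set in question. Since $|\Pi_i|\le d$, each $j\in U$ satisfies

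$$td\ge d\,\phi(i,j)\ge\sum_{k\in\Pi_i}(1-B_{kj}+B_{jk})\ge\sum_{k\in U}(1-B_{kj}+B_{jk}).$$

When we sum over $j\in U$, the adjacency terms cancel. Thus $td\,|U|\ge|U|^2$, which proves the claim.

In particular, at most $\Theta d$ missed edges enter any node. If $\Theta>1/4$, the number of errors is at most $\Theta nd\le4\Theta^2nd$.

**Few nodes have missed edges.** Now suppose that $\Theta\le1/4$, and let $j\to i$ be a missed edge. The identity $M_{p+1,q}(i,j)=d^{-1}\sum_{k\in\Pi_i}M_{pq}(k,j)$ gives

$$\frac1d\sum_{k\in\Pi_i}\phi(k,j)\le\phi'(i,j)\le\Theta.$$

Hence at most $d/2$ nodes $k\in\Pi_i$ have $\phi(k,j)>2\Theta$. By Eq. (D2), $M_{20}(i,j)\ge1-\Theta$, so at least $3d/4$ nodes of $\Pi_i$ receive an edge from $j$. Therefore $j$ sends at least $d/4$ edges $j\to k$ with $\phi(k,j)\le2\Theta$.

By the claim, the whole network has at most $2\Theta nd$ edges with $\phi\le2\Theta$. So at most $8\Theta n$ nodes send a missed edge. Because missed edges come in reciprocal pairs, these are also the only nodes that receive one. Each receives at most $\Theta d$.

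In both cases, there are at most $8\Theta^2nd$ errors. Substituting the value of $\Theta$ proves Theorem 7. ∎

## Appendix E: Discrete-time models with independent noise

**Proof of Proposition 8(a).** The first statement follows from Theorem 1.

For the second, fix integers $k,\ell\ge1$. A *column* has layers $1,\dots,\ell$ of $k$ nodes each, with all edges from layer $s+1$ to layer $s$. Take two disjoint columns and add the following nodes:

- a node $j_1$ whose parents are layer 1 of the first column;
- a node $j_2$ and $k+1$ relay nodes, each of whose parents are layer 1 of the second column;
- a node $i$ whose parents are $j_1$ and the relay nodes.

This network belongs to $\mathcal G_d$ for $d\ge k+2$. It contains the edge $j_1\to i$ but not the edge $j_2\to i$.

All walks from one given node to another have the same length. Each column therefore supplies its children with a white input of variance

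$$V=\frac1k\sum_{s=1}^{\ell}(kw)^{2s}.$$

Both $x_{j_1}$ and $x_{j_2}$ are white with variance $1+V$. Their covariances with $x_i$ vanish except at lag 1, where they equal $w(1+V)$ and $w(k+1)V$, respectively. The two pair laws thus coincide if $kV=1$.

Let $t_\ell>0$ solve $\sum_{s=1}^\ell t^{2s}=1$. Then $kV=1$ when $\epsilon=t_\ell\,d/k$. The numbers $t_\ell$ decrease to $1/\sqrt2$, and the ratios $d/k$ with $d\ge k+2$ are dense in $[1,\infty)$. The resulting values of $\epsilon$ are therefore dense in $(1/\sqrt2,1)$. ∎

**Proof of Proposition 8(b).** Since $y_t=\xi_t+bAx_{t-1}$, we have $\langle y_ty_t^\top\rangle=I+b^2ASA^\top$. Combining this with the proof of Proposition 2 gives

$$\langle y_{t+1}y_t^\top\rangle-a\langle y_ty_t^\top\rangle=bA+b^3A^2SA^\top-aI.$$

The left side is a combination of $S^{(-1)}$, $S^{(0)}$, $S^{(1)}$, and $S^{(2)}$. By Eqs. (5) and (6), $d/b$ times its $(i,j)$ entry lies between $B_{ij}$ and $B_{ij}+b^2/(1-r^2)$ for $i\ne j$. This PEM is thus ideal when $b^2<1-r^2$. ∎

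**Proof of Proposition 8(c).** Choose a positive integer $R$ such that, with $\beta=b/R$, both $\theta=a/\beta$ and $\zeta=(1-a^2)/\beta^2$ are integers. The calculation in Eq. (C3), applied to $g$, gives

$$1+\theta(g+\bar g)=\zeta g\bar g. \tag{E1}$$

Start with nodes $i$, $j_1$, and $j_2$. Give each of $j_1$ and $j_2$ its own set of $\theta+1$ parents, which have no parents themselves. Then add the following, using new interior nodes for every path:

- the edge $j_1\to i$ and $\theta$ paths of length 2 from $j_1$ to $i$;
- edges to $i$ from $\theta$ of the parents of $j_1$;
- $\zeta+\theta+1$ paths of length 2 and $\theta(\theta+1)$ paths of length 3 from one parent of $j_2$ to $i$.

This network is acyclic. Adding a separate complete network on $R+1$ nodes makes the spectral radius equal to $R$.

Counting walks in Eq. (A1) gives $\Psi_{j_1j_1}=\Psi_{j_2j_2}=1+(\theta+1)g\bar g$. By Eq. (E1), it also gives

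$$\begin{aligned}\Psi_{ij_1}&=(g+\theta g^2)\left[1+(\theta+1)g\bar g\right]+\theta g\bar g\\&=(\zeta+\theta+1)g^2\bar g+\theta(\theta+1)g^3\bar g=\Psi_{ij_2}.\end{aligned}$$

The edge $j_1\to i$ and the non-edge from $j_2$ to $i$ therefore have the same pair law. ∎
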